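# Exact likelihood comparisons from re-simulated Monte Carlo data at optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a counting experiment is simulated anew for every parameter value, its Poisson likelihood fluctuates, and modified likelihoods damp the fluctuations only at the price of a bias. We show that both effects can be removed, and we determine the cost. For unweighted Poisson simulation we give a tuning-free algorithm that selects among finitely many hypotheses with exactly the posterior probabilities that infinite Monte Carlo statistics would give. As an acceptance step, it reproduces Barker's Markov chain for the true likelihood. Our main theorem concerns two hypotheses. For every binning, every dataset and every pair of positive expectations, the expected simulated livetime is within a universal constant factor of that of any algorithm that is exact for all expectations. We give this optimal cost explicitly, in terms of Pearson's χ² and the Barlow–Beeston profile likelihood. If the data are non-empty and the posterior odds lie between 1/e and e, even algorithms that may always err by ten percentage points save at most a constant factor. The algorithm, without the optimality claim, extends to non-negative weights with a known bound.

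## 1 Introduction

A binned counting experiment observes counts $k=(k_1,\dots,k_B)$ with likelihood

$$L(\lambda)=\prod_{b=1}^B \frac{e^{-\lambda_b}\lambda_b^{k_b}}{k_b!}.\tag{1}$$

The expectations $\lambda(\theta)$ are often accessible only through Monte Carlo (**MC**) simulation. If events cannot be re-weighted, each parameter value $\theta$ needs its own simulation. This is the case for direct photon propagation in IceCube and for scans over collider models [1, 6].

Glüsenkamp [1] studied this situation with generalized Poisson-gamma mixtures and found that broader mixtures fluctuate less but are more biased. This leaves two questions. Can finite simulations compare hypotheses exactly as the true likelihood would? If so, what is the least amount of simulation that any method needs? We answer the first question affirmatively. For two hypotheses we answer the second, instance by instance, up to a universal constant.

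Section 2 describes the setting and earlier work. Section 3 presents the algorithm and section 4 its optimality. Section 5 treats weighted events and many hypotheses. The longer derivations are in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Previous approaches for re-simulated Monte Carlo

### 2.1 Statistics of re-simulation

There are $m\ge2$ hypotheses with known prior factors $q_i>0$ and unknown rates $\lambda_i\in(0,\infty)^B$. We write

$$L_i=L(\lambda_i),\qquad \chi_i^2=\sum_b\frac{(k_b-\lambda_{ib})^2}{\lambda_{ib}},\qquad B_+=\#\{b:k_b\ge1\}.$$

Livetime is measured in units of the data livetime. The simulation of hypothesis $i$ consists of independent Poisson processes with rates $\lambda_{ib}$.

An *algorithm* knows $k$ and the $q_i$ and may use random numbers. It advances these processes adaptively and finally returns one hypothesis. Its cost $T$ is the total livetime it has used. It is *exact* if, for all positive rates, it returns $i$ with probability $q_iL_i/\sum_jq_jL_j$.

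Let $\mathbf P(n;\lambda)$ be the Poisson probability, multiplied over bins for vector arguments. For $t>1$ define

$$Q_t(n)=\prod_b\binom{n_b}{k_b}\,t^{-k_b}\,(1-1/t)^{n_b-k_b},$$

which is zero unless $n\ge k$. Direct multiplication gives the thinning identity

$$\mathbf P(n;t\lambda)\,Q_t(n)=L(\lambda)\,\mathbf P\big(n-k;(t-1)\lambda\big).\tag{2}$$

A *free* sample $N$ is a simulation of livetime $t$. A *planted* sample $\tilde N$ is a simulation of livetime $t-1$ with the data $k$ added. Put $W=Q_t(N)/L$ and $\tilde W=Q_t(\tilde N)/L$. By eq. (2), the planted law has density $W$ with respect to the free law. Hence

$$\mathrm E\,W=1,\qquad R(t):=\mathrm E\,W^2=\mathrm E\,\tilde W.\tag{3}$$

We also use the relative entropy of two Poisson laws, $d(a,b)=a\ln(a/b)-a+b$, with its standard bounds

$$\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{b}.\tag{4}$$

### 2.2 Modified likelihoods

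**Barlow/Beeston (1993), Chirkin (2013).** These methods [2, 3] profile over the unknown rates. Suppose a simulation of livetime $t-1$ equals its expectation. The profile likelihood, with the MC term normalized to its maximum, is then $L(\lambda)e^{U(t;\lambda)}$, where

$$U(t;\lambda)=\max_{\zeta}\Big[\ln\frac{L(\zeta)}{L(\lambda)}-(t-1)\sum_bd(\lambda_b,\zeta_b)\Big]=\sum_bd\big(k_b+(t-1)\lambda_b,\;t\lambda_b\big).\tag{5}$$

The maximum is attained at $t\zeta=k+(t-1)\lambda$.

**Glüsenkamp (2018, 2019), Argüelles et al. (2019).** These methods [1, 4, 5] marginalize with gamma distributions. For $n$ events of weight $1/(t-1)$ in a bin and shape parameter $n+1$, the Poisson-gamma likelihood is $(1-1/t)\,Q_t(n+k)$. Up to a known factor, it is $Q_t$ of a planted sample.

### 2.3 Exact approaches

**Lee/Łatuszyński (2014), Gonçalves et al. (2017).** Coins with success probabilities proportional to $q_iL_i$ can be raced against each other to obtain an exact selection. This idea underlies the two-coin algorithm [9] and the Bernoulli race [10], and the 1-hit kernel [11] is closely related. The obvious coin asks a simulation to reproduce the data. By Stirling's formula this costs at least $\prod_{k_b\ge1}\sqrt{2\pi k_b}$.

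For product likelihoods, a divide-and-conquer construction reaches polynomial cost under regularity assumptions [12]. Optimality results are known for other exact samplers, for instance for functions of one coin [13] and for powers of a distribution [14].

**Chang et al. (2025).** The closest earlier work [6] uses Glasser's unbiased estimator $Q_t(N)$ [7] in a pseudo-marginal chain [8]. This chain has the correct stationary law. It carries the simulation noise in its state, however, so it can stick after an upward fluctuation, and its livetime has to be tuned.

### 2.4 Summary

Our algorithm evaluates one hypothesis with the unbiased estimator and its competitors with the Poisson-gamma likelihood. The Barlow–Beeston likelihood turns out to govern the cost.

Racing coins is taken from [9, 10]. Planting a reference sample is familiar from conditional particle methods [15]. The lower bounds use changes of measure [16] and random-sign alternatives [17], and the remark that an exact sampler must have seen certain counts has an analogue in [14]. To our knowledge, the resulting algorithm and its optimality on every instance are new.

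## 3 Exact comparison for equal weights

### 3.1 The algorithm

Let $\gamma=1+1/(2m)$. In rounds $r=0,1,2,\dots$ put $t=2\gamma^r$ and do the following with fresh simulations.

1. Choose a *challenger* $I$ uniformly from $\{1,\dots,m\}$.
2. Take a free sample $n_I$ for the challenger and a planted sample $n_j$ for every $j\ne I$.
3. Return $I$ with probability $q_IQ_t(n_I)\big/\sum_jq_jQ_t(n_j)$. Otherwise start the next round.

Steps 2 and 3 are carried out lazily. Let $V_j=E_j/(q_jQ_t(n_j))$ with independent unit exponentials $E_j$, and return $I$ if $V_I$ is the smallest. The competitors are simulated in random order, and the round ends as soon as one of them has $V_j<V_I$.

**Theorem 1.** *The algorithm is exact. With $H_m=\sum_{j\le m}1/j$, its cost satisfies*

$$\mathrm E\,T\le 30\,(6m+3)(1+H_m)\Big(1+\max_i\chi_i^2+\sqrt{B_+}\Big).\tag{6}$$

*Proof.* Apply eq. (2) to the challenger's sample. A round returns $i$ with probability

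$$\frac{q_iL_i}{m}\;\mathrm E\left[\frac1{\sum_jq_jQ_t(\tilde N_j)}\right],\tag{7}$$

where now all $m$ samples are planted. The expectation does not depend on $i$. So the output has the posterior law, whichever round produces it.

Let $p(t)$ be the probability that a round returns an answer. Eqs. (3) and (7) and Jensen's inequality give

$$p(t)\ge\frac1{m\max_jR_j(t)}.\tag{8}$$

Lemma 1 in appendix A shows that $\ln R_j(t)\le8\chi_j^2/t+72B_+/t^2$ for $t\ge6$. This is below $\ln(4/3)$ once $t\ge\bar t:=30(1+\max_i\chi_i^2+\sqrt{B_+})$. From then on, $p(t)\ge3/(4m)$.

The first scheduled livetime that reaches $\bar t$ is at most $\gamma\bar t$. The earlier ones sum to at most $2m\gamma\bar t$. Since $\gamma(1-\frac3{4m})\le1-\frac1{4m}$, the remaining rounds contribute at most $4m\gamma\bar t$ in expectation. Thus the algorithm stops almost surely, and

$$\mathrm E\sum_{\text{rounds played}}t\;\le\;(6m+3)\,\bar t.\tag{9}$$

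It remains to count the simulations in a round. If $V_I$ has rank $\ell$, on average at most $m/\ell$ competitors are inspected. The variable $\tilde W$ is the size-biased version of $W$, so it is stochastically larger. Planting the challenger's sample too can therefore only increase $\mathrm E[m/\ell]$. After that change the rank is uniform, and $\mathrm E[m/\ell]=H_m$. So a round costs at most $(1+H_m)t$ on average, and eq. (6) follows. ∎

### 3.2 Markov chains

Let $f$ be a prior density and $\kappa$ a proposal density. Apply the algorithm to the current point $\theta$ and the proposal $\theta'$, with factors $f(\theta)\kappa(\theta'|\theta)$ and $f(\theta')\kappa(\theta|\theta')$. Move to the point that is returned.

The resulting sequence has exactly the law of Barker's chain [18] for the true likelihood (1). Its acceptance probabilities are at least half those of the Metropolis–Hastings chain with infinite MC. The simulation noise affects only the running time.

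## 4 The minimal simulation cost

Let $m=2$, and label the hypotheses so that

$$\Delta=\ln\frac{q_1L_1}{q_2L_2}\ge0.$$

### 4.1 Exact methods

Put $S(t)=\chi_1^2/t+B_+/t^2$. Define $t_*$ as the smallest $t\ge2$ that satisfies

$$t\lambda_{1b}\ge k_b\ \text{ for all }b,\qquad\sum_{b:\,k_b\ge1}e^{-t\lambda_{1b}}\le2,\qquad S(t)+U(t;\lambda_2)\le\Delta+3.\tag{10}$$

Each condition is closed and monotone in $t$ and holds for large $t$, so $t_*$ exists. The first two conditions ask the simulation of the better hypothesis to populate the observed bins. The third asks its fluctuations to be covered by its lead over the Barlow–Beeston likelihood of the other hypothesis.

**Theorem 2.** *For all $B$, $k$, $q_1,q_2$ and positive rates $\lambda_1,\lambda_2$, the following hold.*

*(a) The algorithm of section 3.1 has $\mathrm E\,T\le C\,t_*$.*

*(b) Consider any algorithm that, at all positive rates $(\zeta_1,\zeta_2)$, satisfies*

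$$\Pr(\text{return }1)\le\frac{q_1L(\zeta_1)}{q_2L(\zeta_2)}.\tag{11}$$

*If it returns 1 with probability at least $1/2$ at $(\lambda_1,\lambda_2)$, then its cost there is $\mathrm E\,T\ge t_*/184$.*

*In particular, on no instance does any exact algorithm beat ours by more than a universal constant factor.*

The proofs are in appendices B and C.2. The competitor may be designed for the very instance on which it is compared, whereas our algorithm knows neither $t_*$ nor which hypothesis is better.

Part (b) is not tied to Barker's rule. Every acceptance probability that obeys detailed balance for the true likelihood satisfies eq. (11) for the move from 2 to 1. So every such rule needs livetime of order $t_*$ to accept the uphill move with probability $1/2$.

The same holds for the chain of [6] at a fixed livetime $t>1$. In equilibrium its stored sample has the planted law, by eq. (2). Its mean acceptance probability is therefore that of an algorithm of cost $2t-1$ that satisfies eq. (11).

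### 4.2 Approximate methods

One might hope to save simulation by accepting some bias. For close decisions this gains only a constant factor.

**Theorem 3.** *Suppose an algorithm for two hypotheses has output probabilities within $0.1$ of the posterior probabilities at all positive rates. Then at every instance with $\Delta\le1$,*

$$\mathrm E\,T\ge c\,\big(\chi_1^2+\chi_2^2+\sqrt{B_+}\big).\tag{12}$$

The proof is in appendix C.3. For non-empty data, eq. (12) matches eq. (6) up to a constant. If the data are drawn from $\lambda_i$, then $\chi_i^2$ has mean $B$. A close decision between two hypotheses with $\chi^2$ of this order therefore costs of the order of $B$ data livetimes, however many counts the bins contain.

## 5 Further generalizations

### 5.1 Weighted events

Suppose livetime $t$ produces in bin $b$ a Poisson process of weights with finite intensity $t\nu_{ib}$ on $[0,M]$, where $M$ is known. The compound Poisson sum per unit livetime has mean $\lambda_{ib}=\int w\,d\nu_{ib}>0$. We write its variance as $\int w^2d\nu_{ib}=\rho_{ib}\lambda_{ib}$.

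The algorithm changes in three ways.

- The schedule starts at $t=2M$.
- Each event is marked with probability $w/t$. The quantity $Q_t$ is the conditional probability that the marked counts equal $k$. In each bin this is the coefficient of $z^{k_b}$ in $\prod_{\text{events}}\big(1+w(z-1)/t\big)$.
- A planted sample consists of the unmarked events of a simulation, plus $k_b$ independent events from $w\,\nu_{ib}/\lambda_{ib}$ in each bin. These are obtained from further simulation by accepting events with probability $w/M$.

**Proposition 4.** *The weighted algorithm is exact, and $\mathrm E\,T\le C\,m\ln m\,\big[\bar t+t_d\ln(\bar t/M)\big]$, where*

$$\bar t=30\max_i\Big[M+\sum_b\rho_{ib}\frac{(k_b-\lambda_{ib})^2}{\lambda_{ib}}+\Big(\sum_{k_b\ge1}\rho_{ib}^2\Big)^{1/2}\Big],\qquad t_d=M\max_{i,\;k_b\ge1}\frac{k_b+\ln(1+B_+)}{\lambda_{ib}},$$

*with $t_d=0$ for empty data.*

*Proof.* Marked and unmarked events form independent Poisson processes, and the marked counts have means $\lambda_{ib}$. A planted sample is therefore a free sample conditioned on marked counts $k$. It has density $Q_t/L_i$, so eqs. (7)–(9) remain valid.

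In one bin, $\mathrm E\,Q_t^2$ is the probability that two independent markings both give $k$. The numbers of events marked by both, by the first only and by the second only are independent Poisson variables. Their means are $\rho\lambda/t$, $\lambda-\rho\lambda/t$ and $\lambda-\rho\lambda/t$. These are the unweighted values at livetime $t/\rho$. Lemma 1 thus gives $R_i(t)\le4/3$ for $t\ge\bar t$, and the expected number of rounds is at most $Cm\ln(\bar t/M)$.

Drawing the added events takes livetime $M\max_b\Gamma_b/\lambda_{ib}$, where $\Gamma_b$ is gamma distributed with shape $k_b$. Since $\mathrm E\,e^{(\Gamma_b-2k_b)/2}\le1$, we have $\mathrm E\max_b(\Gamma_b-2k_b)_+\le2\ln(1+B_+)$. Each planted sample therefore adds at most $2t_d$ to the expected cost. ∎

### 5.2 Many hypotheses

Take $m$ hypotheses with equal prior factors and a common rate $\lambda\ge k/2$. Appendix C.2 shows that every exact algorithm then has

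$$\mathrm E\,T\ge m\Big(\frac{\chi^2}{32(\ln m+3)}-\frac18\Big).\tag{13}$$

If also $\chi^2\ge\max\{\sqrt{B_+},\,8(\ln m+3)\}$, eq. (6) is sharp on these instances up to a factor $C\ln^2m$. For $m>2$ we do not claim optimality on every instance.

### 5.3 Overview

The table compares the approaches when they are used in a Markov chain with unweighted re-simulation.

| Approach | True posterior | Chain of the true likelihood | Livetime per step |
|---|---|---|---|
| Modified likelihoods [1–5] | no | no | set by the user |
| Two-coin algorithm [9] with data matching | yes | yes | $\ge\prod_{k_b\ge1}\sqrt{2\pi k_b}$ |
| Chang et al. [6] | yes | no | set by the user |
| Section 3.1 | yes | yes | of order $t_*$, which is optimal |

## 6 Conclusion

Re-simulation does not force a choice between bias and fluctuations. Playing the unbiased estimator against the Poisson-gamma likelihood gives exact decisions. For two hypotheses and unweighted simulation, we have shown the following.

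1. The cost of an exact decision is of order $t_*$, and one tuning-free algorithm attains it on every instance.
2. For close decisions and non-empty data, the cost is of order $\chi_1^2+\chi_2^2+\sqrt{B_+}$, whether or not an error of $0.1$ is tolerated.

The lower bounds concern single decisions with otherwise unknown rates. They do not exclude savings from re-weighting, common random numbers or known smoothness in $\theta$. We have not optimized the constants or tested the algorithm numerically.

## Appendix A: Fluctuations of $W$

For a single bin we drop the index and write $x=(k-\lambda)^2/\lambda$, $\iota=1_{k\ge1}$ and $\mu=t\lambda$. For $k\ge1$,

$$k/\lambda\le2+x,\tag{14}$$

because $2+x-k/\lambda=k(k-1)/\lambda+\lambda-2(k-1)\ge0$ by the inequality of arithmetic and geometric means.

**Lemma 1.** *For one bin and $t\ge6$:*

*(a) $R(t)=1+x/t+\sum_{j\ge2}r_jt^{-j}$, with $r_j\ge0$ independent of $t$.*

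*(b) $\ln R(t)\le\lambda/t+k\ln(1+k/\mu)$.*

*(c) $\ln R(t)\le8x/t+72\iota/t^2$. If $k\ge1$ and $x\le1$, then $R(t)-1\le x/t+72/t^2$.*

*Proof.* (a) The Charlier polynomials are defined by $e^{-\mu y}(1+y)^N=\sum_jc_j(N)y^j/j!$. They form an orthogonal basis for the law of $N$, with $\mathrm E\,c_j^2=j!\mu^j$. By eq. (2),

$$\mathrm E\big[We^{-\mu y}(1+y)^N\big]=e^{-\lambda y}(1+y)^k=:g(y).$$

Parseval's identity gives

$$R(t)=\sum_j\frac{g^{(j)}(0)^2}{j!\,\mu^j}=\frac\mu\pi\int_{\mathbb C}|g(z)|^2e^{-\mu|z|^2}d^2z.\tag{15}$$

Since $g(0)=1$ and $g'(0)=k-\lambda$, this proves (a).

(b) The mean $\mathrm E\,Q_t(\tilde N)$ is the probability that $\mathrm{Binomial}(k,1/t)+\mathrm{Poisson}(\lambda-\lambda/t)$ equals $k$. Hence

$$R(t)=e^{\lambda/t}\sum_{j=0}^k\binom kj\frac{k!}{(k-j)!}\,\frac{(1-1/t)^{2(k-j)}}{\mu^j}\le e^{\lambda/t}(1+k/\mu)^k.$$

(c) The case $k=0$ follows from (b). Let $k\ge1$. Inserting $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ in eq. (15) gives

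$$R(t)\le\frac{\mu}{\mu-k}\exp\frac{(k-\lambda)^2}{\mu-k}\qquad(k<\mu).\tag{16}$$

- If $x\le1$, then $k\le3\lambda$ by eq. (14), so $R(6)\le2e^{1/3}<3$. By (a), $R(t)\le1+x/t+2(6/t)^2$.
- If $x>1$ and $k\le\mu/2$, eqs. (14) and (16) give $\ln R\le2k/\mu+2x/t\le8x/t$.
- If $k>\mu/2\ge3\lambda$, then $x\ge4k^2/(9\lambda)$, and (b) gives $\ln R\le(\lambda+k^2/\lambda)/t\le3x/t$. ∎

When $\Delta$ is large, the variance of $W$ at livetime of order $t_*$ can be huge. We therefore also need the lower tail of $\ln W$.

**Lemma 2.** *Let $W$ be formed from a free sample of hypothesis 1 in all bins. Assume $t\ge6$ and $t\lambda_{1b}\ge8k_b$ for all $b$. Let $\mathcal G$ be the event that $N_b\ge t\lambda_{1b}/2$ whenever $k_b\ge1$. Then*

$$\Pr(\mathcal G^c)\le\sum_{k_b\ge1}e^{-t\lambda_{1b}/8},\qquad\mathrm E\big[(\ln W)_-1_{\mathcal G}\big]\le C\big(S(t)+\sqrt{S(t)}\big).$$

*Proof.* The first claim is the Poisson Chernoff bound. For the second, we construct in each bin functions $\xi$ and $Y\ge0$ of its count, such that its factor of $W$ satisfies

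$$\ln W\ge\xi-Y\ \text{ on }\mathcal G,\qquad\mathrm E\,\xi=0,\qquad\mathrm E\,\xi^2+\mathrm E\,Y\le C(x/t+\iota/t^2).\tag{17}$$

Summing over the independent bins then proves the claim.

Put $a=\ln\frac{\mu-\lambda}{\mu-k}$. The assumptions give $|a|\le2|k-\lambda|/\mu\le1/3$. Hence

$$\mu(e^a-1-a)\le\mu a^2\le4x/t.$$

If $k=0$, then $\ln W=a(N-\mu)-\mu(e^a-1-a)$, which gives eq. (17).

Now let $k\ge1$, and let $F(n)$ be the value of $\ln W$ at $N=n$. For $n>k$ we have $F(n)-F(n-1)=\phi(n)$, where

$$\phi(u)=\ln\frac{u(1-1/t)}{u-k}$$

is decreasing and $\phi(\mu)=a$. With $n_1=\lfloor\mu\rfloor$, it follows that $F(n)\le F(n_1)+a(n-n_1)$ for all $n$. Together with $\mathrm E\,W=1$, this yields

$$F(n_1)-an_1\ge-\mu(e^a-1).$$

For $u\ge\mu/2$ we have $|\phi'(u)|=k/(u(u-k))\le6k/\mu^2$. So for $n\ge\mu/2$, the value $F(n)$ lies at most $6k(|n-\mu|+1)^2/\mu^2$ below the line $F(n_1)+a(n-n_1)$. Put $z=(N-\mu)/\sqrt\mu$. Using eq. (14), we obtain on $\{N\ge\mu/2\}$

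$$\ln W\ge a\sqrt\mu\,z-\frac{4x}t-\frac{6(2+x)}t\,(1+|z|)^2.\tag{18}$$

Since $\mu\ge8$, we have $\mathrm E\,z^8\le C$. For $x>1$, eq. (18) is of the form (17) with $\xi=a\sqrt\mu\,z$.

For $x\le1$, take $\xi=W-1$ and $Y=(W-1-\ln W)1_{N\ge\mu/2}$. Lemma 1(c) bounds $\mathrm E\,\xi^2$. Distinguishing $w\ge1/e$ from $w<1/e$ shows that

$$w-1-\ln w\le e(w-1)^2+(\ln w)_-^4.$$

By eq. (18), $(\ln W)_-\le Ct^{-1/2}(1+|z|)^2$ on $\{N\ge\mu/2\}$. Hence $\mathrm E\,Y\le e\,\mathrm E\,\xi^2+C/t^2$. ∎

## Appendix B: Derivation of Theorem 2(a)

Write $s=t_*$, $S=S(s)$ and $U=U(s;\lambda_2)$, so that $S+U\le\Delta+3$. Let $t=Ks$ with $K\ge112$. We show that $p(t)\ge3/8$ for all $K\ge K_0$, where $K_0$ is absolute. A round costs at most $2t$, so eq. (9) with $\bar t=K_0t_*$ then gives $\mathrm E\,T\le30K_0t_*$.

**The worse hypothesis.** Let $t_1=112s$, and consider one bin of hypothesis 2, with contribution $U_b$ to $U$.

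If $k\le6s\lambda$, eq. (4) gives $U_b\ge x/(14s)=8x/t_1$. Lemma 1(c) then gives $\ln R(t_1)\le U_b+72\iota/t_1^2$.

If $u=k/(s\lambda)>6$, Lemma 1(b) gives

$$\ln R(t_1)\le\lambda/t_1+k\ln(1+u/112)\le s\lambda+k\ln(u/e)=d(k,s\lambda)\le U_b.$$

Summing over bins, $\ln R_2(t_1)\le U+S/2\le\Delta+3-S/2$. By Lemma 1(a), $R_2(t)-1$ is a power series in $1/t$ with non-negative coefficients and no constant term. Therefore

$$R_2(t)\le1+\frac{112}K\,e^{\Delta+3-S/2}.\tag{19}$$

**The better hypothesis.** By eq. (10), Lemma 2 applies, and $s\lambda_{1b}\ge1$ in every non-empty bin. Thus $\Pr(\mathcal G^c)\le2e^{1-K/8}$. Put $\varepsilon=K^{-1/4}\le1/2$ and $y=\varepsilon(1+S)$. Since $S(t)\le S/K$, Markov's inequality gives

$$\Pr(W_1<e^{-y})\le2e^{1-K/8}+C\varepsilon.\tag{20}$$

**Combination.** By eq. (7), a round returns 1 with probability $p(t)/(1+e^{-\Delta})$. Independence and Jensen's inequality give

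$$2p(t)=(1+e^{-\Delta})\,\mathrm E\,\frac{W_1}{W_1+e^{-\Delta}\tilde W_2}\;\ge\;\Pr(W_1\ge e^{-y})\,\frac{1+e^{-\Delta}}{1+e^{y-\Delta}R_2(t)}.$$

Since $y\le\varepsilon(4+\Delta)$, we have

$$e^{y-\Delta}-e^{-\Delta}\le ye^{y-\Delta}\le\varepsilon(4+\Delta)e^{2-\Delta/2}\le4e^2\varepsilon.$$

Also $y-S/2\le1$. So eq. (19) yields

$$e^{y-\Delta}R_2(t)\le e^{-\Delta}+4e^2\varepsilon+112e^4/K.$$

With eq. (20), this proves $2p(t)\ge1-CK^{-1/4}$ on every instance. ∎

## Appendix C: Derivation of the lower bounds

Fix $\tau>0$, and let $\mathcal E$ be the event that the algorithm returns 1 with $T\le\tau$. This event depends only on the algorithm's random numbers and on the two simulations up to livetime $\tau$. The counts at time $\tau$ are sufficient. Hence there is a function $A$ with values in $[0,1]$, independent of the rates, such that

$$\Pr\nolimits_{\zeta_1,\zeta_2}(\mathcal E)=\sum_{n,n'}A(n,n')\,\mathbf P(n;\tau\zeta_1)\,\mathbf P(n';\tau\zeta_2).\tag{21}$$

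We may assume that $\mathrm E\,T<\infty$.

### C.1 Bins that fit well

Call a bin *close* if $k\ge1$ and $x\le1/4$. Solving $|k-\lambda|\le\sqrt\lambda/2$ shows that a close bin has

$$0.6\le\lambda\le1.65k,\qquad|k-\lambda|\le0.65\sqrt k.$$

**Lemma 3.** *In a close bin, let $0<h\le1/128$ and $\eta=\sqrt{h/k}$. Let $\zeta=\lambda(1\pm\eta)$ with a fair random sign. Then*

$$\mathrm E\big[\mathbf P(k;\zeta)/\mathbf P(k;\lambda)\big]\le e^{-h/4}.$$

*If moreover $\tau\ge1$ and $h=1/(128\tau^2)$, the relative entropy of $\mathbf P(\cdot;\tau\lambda)$ with respect to $\mathrm E\,\mathbf P(\cdot;\tau\zeta)$ is at most $4\tau^2h^2$.*

*Proof.* Let $a=\operatorname{artanh}\eta$, so that $0\le a-\eta\le\eta^3$. The mean ratio equals $(1-\eta^2)^{k/2}\cosh(ka-\lambda\eta)$, and

$$|ka-\lambda\eta|\le|k-\lambda|\eta+k\eta^3\le0.66\sqrt h.$$

The first claim follows from $\ln\cosh v\le v^2/2$.

For the second, put $\mu=\tau\lambda\ge0.6$ and $Y=aN-\mu\eta$, with $N\sim\mathrm{Poisson}(\mu)$. The relative entropy is

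$$-\tfrac\mu2\ln(1-\eta^2)-\mathrm E\ln\cosh Y.$$

We have $\ln\cosh v\ge v^2/2-v^4/12$ and $\mathrm E\,Y^2\ge\mu\eta^2$. Furthermore,

$$\|Y\|_4\le a(3\mu^2+\mu)^{1/4}+\mu\eta^3\le1.6\,\eta\sqrt\mu.$$

So the relative entropy is at most $\mu\eta^4/2+0.55\mu^2\eta^4\le1.4\mu^2\eta^4\le4\tau^2h^2$. ∎

### C.2 Exact methods

*Proof of Theorem 2(b).* Take any $\tau>4\,\mathrm E\,T$. By Markov's inequality, $\Pr(\mathcal E)\ge1/4$ at the true rates. We show that $t=46\tau$ satisfies eq. (10).

**Extreme rates.** By eqs. (11) and (21), every pair with $A(n,n')>0$ satisfies $\mathbf P(n;\tau\zeta)\le\mathrm{const}\cdot L(\zeta)$ for all $\zeta$. Letting one $\zeta_b\to\infty$ forces $\tau\ge1$. Letting $\zeta_b\to0$ forces $n_b\ge k_b$. Therefore

$$\prod_b\Pr\big(\mathrm{Poisson}(\tau\lambda_{1b})\ge k_b\big)\ge\tfrac14.$$

This implies $4\tau\lambda_{1b}\ge k_b$, by Markov's inequality, and $\sum_{k_b\ge1}e^{-\tau\lambda_{1b}}\le\ln4$. So the first two conditions of eq. (10) hold.

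**Nearby rates.** Let $\zeta_1$ be random with independent components, and let $\zeta_2$ be fixed. Write $\Pr'$ for the resulting mixture law. The relative entropy of the true counts at time $\tau$ with respect to the mixture is

$$D=\sum_bD_b+\tau\sum_bd(\lambda_{2b},\zeta_{2b}),$$

where $D_b$ comes from bin $b$ of hypothesis 1. The data-processing inequality gives $D\ge-\Pr(\mathcal E)\ln\Pr'(\mathcal E)-\ln2$, so

$$-\ln\Pr\nolimits'(\mathcal E)\le4D+3.\tag{22}$$

Bound $\Pr'(\mathcal E)$ by eq. (11), and choose $\zeta_2$ as the maximizer in eq. (5) at $t=4\tau+1$. We obtain

$$\sum_bG_b+U(4\tau+1;\lambda_2)\le\Delta+3,\qquad G_b=-\ln\mathrm E\,\frac{\mathbf P(k_b;\zeta_{1b})}{\mathbf P(k_b;\lambda_{1b})}-4D_b.\tag{23}$$

We now choose $\zeta_{1b}$ bin by bin. Let $s=4\tau+1\le5\tau$. A deterministic $\zeta$ gives

$$G_b\ge(s\lambda-k)\ln(\zeta/\lambda)-(s-1)(\zeta-\lambda).$$

The choice $\zeta=(s\lambda-k)/(s-1)$ is positive, because $4\tau\lambda\ge k$. By eq. (4) it yields

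$$G_b\ge d\big(s\lambda-k,(s-1)\lambda\big)\ge\frac x{2s}\ge\frac x{10\tau}.$$

If $x>1/4$, this exceeds $1/(1024\tau^2)$. In a close bin, Lemma 3 offers the alternative $G_b\ge h/4-16\tau^2h^2=1/(1024\tau^2)$. Taking the better choice in each bin gives

$$G_b\ge\frac x{20\tau}+\frac\iota{2048\tau^2}.$$

Hence $\sum_bG_b\ge S(46\tau)$. Since $U$ decreases in $t$, eq. (23) gives the third condition of eq. (10). So $t_*\le46\tau$, and letting $\tau\downarrow4\,\mathrm E\,T$ finishes the proof. ∎

*Proof of eq. (13).* Let $T_j$ be the livetime spent on hypothesis $j$, and let $\tau>4\,\mathrm E\,T_j$. The event $\{\text{output}\ne j,\ T_j\le\tau\}$ has probability at least $1/4$. If only the rate of hypothesis $j$ is changed, to $\zeta$, its probability is at most $mL(\lambda)/L(\zeta)$.

The event involves simulation $j$ only up to time $\tau$. So eq. (22) applies with $D=\tau\sum_bd(\lambda_b,\zeta_b)$, and gives $U(4\tau+1;\lambda)\le\ln m+3$. Since $k\le2\lambda$, eq. (4) gives $U(4\tau+1;\lambda)\ge\chi^2/(8\tau+4)$. Solving for $\tau$ and summing over $j$ proves the claim. ∎

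### C.3 Approximate methods

*Proof of Theorem 3.* We use only $|\Delta|\le1$. By symmetry, it then suffices to show $\chi_1^2+\sqrt{B_+}\le C\tau$ for every $\tau>50\,\mathrm E\,T$. Write $\lambda=\lambda_1$ and $\chi^2=\chi_1^2$. At the true rates,

$$\Pr(\mathcal E)\ge\frac1{1+e}-0.1-0.02>0.148.$$

Replace $\lambda$ by a possibly random $\zeta$ with $\mathrm E\,L(\zeta)/L(\lambda)\le e^{-5}$. Then $\Pr'(\mathcal E)\le0.1+e^{-4}<0.119$. So for every such $\zeta$, the two laws of the counts are more than $0.02$ apart in total variation. By the Cauchy–Schwarz inequality, this implies

$$J:=\ln\mathrm E\big[(d\Pr\nolimits'/d\Pr)^2\big]>10^{-3}.\tag{24}$$

For deterministic $\zeta$, one has $J=\tau\sum_b(\zeta_b-\lambda_b)^2/\lambda_b$.

**Sparse bins.** Sending $\zeta_b\to0$ in a non-empty bin makes $L(\zeta)\to0$ and changes the law by at most $\tau\lambda_b$. Hence $\tau\lambda_b>0.02$ in every non-empty bin.

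**The term $\chi^2$.** If $\chi^2>0$, put $\zeta_b=\lambda_b(1+y_b)$ with

$$y_b=-0.03\,\frac{k_b-\lambda_b}{\lambda_b\sqrt{\tau\chi^2}}.$$

These rates are positive: empty bins have $y_b>0$, and the others have $|y_b|\le0.03/\sqrt{\tau\lambda_b}<1$. We have $J=9\cdot10^{-4}$ and

$$\ln\frac{L(\zeta)}{L(\lambda)}\le\sum_b(k_b-\lambda_b)y_b=-0.03\sqrt{\chi^2/\tau}.$$

By eq. (24), the right side exceeds $-5$. Thus $\chi^2\le C\tau$.

**The term $\sqrt{B_+}$.** Let $B'$ be the number of close bins. The integer $B_+-B'$ is at most $4\chi^2$, so $\sqrt{B_+}\le\sqrt{B'}+4\chi^2$. It remains to show $\sqrt{B'}\le C\tau$.

If $B'\ge2560$, apply Lemma 3 independently in all close bins with $h=20/B'$. The mean likelihood ratio is at most $e^{-5}$, and

$$J=\sum_{\text{close }b}\ln\cosh(\tau\lambda_bh/k_b)\le800\,\tau^2/B'.$$

So eq. (24) gives $\sqrt{B'}\le C\tau$.

If $1\le B'<2560$, change a single close bin to $\zeta=k+12\sqrt k$. By eq. (4), the log-likelihood changes by

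$$d(k,\lambda)-d(k,\zeta)\le\tfrac14-\tfrac{144}{26}<-5.$$

By eq. (14), $J\le400\tau$. So eq. (24) gives $\tau\ge c$, and again $\sqrt{B'}\le C\tau$. ∎
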